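# Causal Effects When an Unobserved Exposure/Outcome Variable Is Confounded with All of Its Proxies: Identification and Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether additional proxy variables help to evaluate a causal effect when each of them is confounded with the unobserved exposure/outcome variable that it measures. The diagram then implies no conditional independence among the proxies. First, when each unmeasured variable reaches finitely many proxies, we give an identifiability criterion, and we show that it is also necessary under a regularity condition. Next, for finitely many proxies, we derive bounds that shrink exponentially without any assumption on error rates. When each proxy may have its own confounder and the data follow a latent class model, the width of the tightest bounds equals the Bayes classification error up to constant factors. Finally, for dichotomous variables with bounded error rates, the worst-case width is exponential in the fractional covering number of the confounding structure. This holds for every structure, with or without monotonicity.

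## 1 INTRODUCTION

Exposures and outcomes such as socioeconomic status, pain and political involvement are recorded only through proxy variables. Kuroki and Cai (2008) showed that a causal effect involving such a variable $U$ can be recovered from an eigenvalue problem, provided that three sets of observed variables are independent given $U$ and covariates. Conditional independence also underlies the results of Allman et al. (2009), Zhou and Tchetgen Tchetgen (2024), Guo et al. (2026) and Egami and Shin (2026).

In practice, however, a cause of measurement error is often a cause of $U$ as well. For example, poor sleep may aggravate pain and also distort a pain diary. Conditioning on $U$ then opens a path through a collider. If this happens for every proxy, the diagram d-separates no two proxies given $U$, and the errors can depend even on a randomized exposure.

For this situation, Kuroki and Cai (2008) derived linear programming bounds with two proxies, and found them to be $[0,1]$ unless monotonicity is assumed. Finkelstein et al. (2020) extended linear programming to general diagrams, which they relax when necessary by adding one common confounder. Chen et al. (2026) allowed any number of arbitrarily dependent proxies, and showed that without external calibration the bounds on a prevalence remain $[0,1]$. All of these formulations permit a single unmeasured variable to act on every proxy. The algorithm of Duarte et al. (2024) respects separate confounders, but it treats one finite problem at a time.

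The purpose of this paper is to determine when, and how fast, the tightest bounds collapse as confounded proxies are added. The answer depends on how many proxies each confounder reaches, while the effects of the confounders on $U$ may be arbitrary. In particular, the bounds shrink exponentially even when every pair of proxies shares a confounder that also affects $U$. Section 3 gives the identifiability criterion, Section 4 gives the rates, and Section 5 gives an example.

Some of the ideas come from other fields. Recovering a latent trait from a long sequence of items goes back to Stout (1990) and Ellis and Junker (1997), whose conditions concern the distribution of the items rather than their causes. The description of confounding by sets of variables, and the comparison of observed with interventional distributions, follow Evans (2012, 2016). The inequality of Finner (1992) was applied to causal networks by Renou et al. (2019), and Gavinsky et al. (2015) proved related tail bounds. To our knowledge, neither the criterion nor the widths below have been obtained before.

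## 2 PRELIMINARIES

### 2.1 CONFOUNDED PROXY VARIABLES

Let $U$ be an unobserved variable with $k\ge2$ categories, and let $W$ be a finite-valued vector of observed variables. Let $S=(S_i)_{i\in I}$ be the proxies, each with a fixed finite domain, where $I=\{1,\dots,m\}$ or $I=\{1,2,\dots\}$.

**DEFINITION 1**
A *confounding structure* is a countable family $H=(e_j)$ of distinct nonempty subsets of $I$ that includes every singleton. A *model on $H$* consists of independent unmeasured variables $L=(L_j)$, an arbitrary conditional distribution of $(U,W)$ given $L$, and equations

$$S_i=g_i\big(U,(L_j:i\in e_j)\big). \tag{1}$$

Two models on $H$ are *equivalent* if they give the same distribution of $(W,S)$. □

To read $H$ from a causal diagram, delete the arrows into $U$ and let $e_j$ be the set of proxies that descend from the $j$th exogenous variable. Exogenous variables with the same set are merged. We write $H_r$ for the family of all nonempty sets of at most $r$ proxies. Assuming $H_r$ requires no knowledge of which proxies are confounded with each other.

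**DEFINITION 2**
A *trial model* is a model in which $U=Y$ is the outcome and $W=X$ is an exposure independent of $L$, with $f(x)>0$ for all $x$. Its causal effect is $f(y|\mathrm{set}(X=x))=f(y|x)$. □

Replacing $U$ by $u$ in (1) defines the potential proxies $S(u)$. Let $Q_u$ be their distribution and $q_{i,u}$ its $i$th marginal. A distribution that arises in this way is called an *$H$-distribution*. Any $k$ such distributions can be realized with independent $S(1),\dots,S(k)$, by giving each $L_j$ $k$ independent components. Primes will denote the quantities of a second model.

Because of confounding, $Q_u$ need not be the distribution of $S$ given $U=u$. However, $S=S(U)$ implies

$$P(U=u,\ S\in E)\le Q_u(E) \tag{2}$$

for every event $E$. In a trial model, (2) also holds conditionally on $X=x$.

### 2.2 OVERLAP

In this subsection $I$ is finite. For two distributions on a finite set, define the overlap and the affinity by

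$$\omega(Q,Q')=\sum_s\min\{Q(s),Q'(s)\},\qquad b(Q,Q')=\sum_s\sqrt{Q(s)Q'(s)}.$$

Two equivalent models can be coupled by drawing a common $(W,S)$ and then drawing $U$ and $U'$ from their respective conditional distributions. Applying (2) to both models at each $s$ gives

$$P(U=u,\ U'=v)\le\omega(Q_u,Q'_v). \tag{3}$$

For trial models, (3) also holds conditionally on $X=x$.

A *packing* is a vector $w\ge0$ with $\sum_{i\in e_j}w_i\le1$ for all $j$. A *cover* is a vector $c\ge0$ with $\sum_{j:i\in e_j}c_j\ge1$ for all $i$. By linear programming duality,

$$\rho(H)=\max_w\sum_iw_i=\min_c\sum_jc_j,$$

which is the fractional covering number. For example, $\rho(H_r)=m/r$ for $r\le m$.

Finner (1992) proved the following. If the $L_j$ are independent, each $F_i\ge0$ is a function of $(L_j:i\in e_j)$, and $w$ is a packing, then

$$E\prod_iF_i^{w_i}\le\prod_i(EF_i)^{w_i}. \tag{4}$$

Factors with $w_i=0$ are omitted. For distributions $Q,Q'$ with marginals $q_i,q_i'$, put

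$$d(Q,Q')=\max_w\Big[\sum_iw_i\{1-b(q_i,q_i')\}\Big]^{1/2},$$

where $w$ ranges over packings. Since $1-b(q,q')=\frac12\|\sqrt q-\sqrt{q'}\|_2^2$, the function $d$ satisfies the triangle inequality.

**LEMMA 1**
Any two $H$-distributions satisfy $\omega(Q,Q')\le\exp\{-d(Q,Q')^2\}$. □

**PROOF OF LEMMA 1**
Let $F_i=\sqrt{q_i'/q_i}$ and $F_i'=\sqrt{q_i/q_i'}$ where $q_iq_i'>0$, and let both be zero elsewhere. Then $\prod_i(F_iF_i')^{w_i}=1$ wherever $QQ'>0$. The Cauchy–Schwarz inequality and (4) give

$$\omega(Q,Q')\le b(Q,Q')\le\Big(E_Q\prod_iF_i^{w_i}\;E_{Q'}\prod_i(F_i')^{w_i}\Big)^{1/2}\le\prod_ib(q_i,q_i')^{w_i}.$$

Now use $b\le e^{-(1-b)}$ and optimize over $w$. Q.E.D.

Inequality (3) says that equivalent models can disagree only where their potential proxies overlap. Conversely, overlap can be turned into disagreement.

**LEMMA 2**
Let $Q_0,Q_1$ be $H$-distributions, let $0<\theta<1$, and let $0\le\epsilon\le\min\{\omega(Q_0,Q_1),\theta,1-\theta\}$. There are two models with potential proxy distributions $Q_0,Q_1$ and with $S\sim(1-\theta)Q_0+\theta Q_1$ whose values of $P(U=1)$ differ by $\epsilon$. □

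**PROOF OF LEMMA 2**
Take a measure $\mu\le\min(Q_0,Q_1)$ of mass $\epsilon$, and let $S(0)$ and $S(1)$ be independent. For $u=0,1$ independently, mark $S(u)$ with probability $\mu(S(u))/Q_u(S(u))$. If neither is marked, set $U=1$ with probability $\theta/(1-\epsilon)$. In all other cases set $U=0$. Then

$$P(U=1,\ S(u)=s)=\theta\{Q_u(s)-\mu(s)\},\qquad u=0,1.$$

Hence $S$ has distribution $\theta(Q_1-\mu)+Q_0-\theta(Q_0-\mu)$, as required, and $P(U=1)=\theta(1-\epsilon)$. Exchanging the roles of the categories gives a model with $P(U=1)=\theta+(1-\theta)\epsilon$. Q.E.D.

## 3 IDENTIFICATION OF CAUSAL EFFECTS

Identification is understood up to the names of the categories of $U$. The names can be fixed by a condition such as $f(1)<\dots<f(k)$, as in Kuroki and Cai (2008).

We call a trial model *regular* if $f(y|x,L)$ is bounded away from zero and is a uniform limit of functions of finitely many $L_j$. The second requirement is automatic when $I$ is finite. It also holds for logistic models with uniformly bounded $L_j$ and absolutely summable coefficients. Regularity is a property of the true model only, and is not imposed on the models equivalent to it.

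**THEOREM 1**
Suppose that every $e_j$ is finite, and consider the following condition:

(S) for all $u\ne v$ and every finite $D\subset I$, the marginals of $Q_u$ and $Q_v$ on $I\setminus D$ are mutually singular.

(i) If (S) holds and $f(u)>0$ for all $u$, then every equivalent model has the same distribution of $(U,W,S)$, up to a permutation of the categories.

(ii) If a regular trial model violates (S) for a pair $u,v$, then for each $x$ the values of $f(v|\mathrm{set}(X=x))$ over equivalent trial models contain a nondegenerate interval. □

**PROOF OF THEOREM 1**
(i) Condition (S) forces $I$ to be infinite. For $u<v$ and each $n$, choose an event $E_n^{uv}$ that depends only on the coordinates after $n$ and has $Q_u(E_n^{uv})=1$ and $Q_v(E_n^{uv})=0$. Let $E^{uv}=\limsup_nE_n^{uv}$, let $E^{vu}$ be its complement, and put $E_u=\bigcap_{v\ne u}E^{uv}$. The $E_u$ are disjoint tail events with $Q_u(E_u)=1$. By (2), $S\in E_U$ almost surely.

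Consider an equivalent model. Finitely many $L_j'$ reach only finitely many proxies, so $\{S'(v)\in E_u\}$ is a tail event of the independent sequence $L'$. By Kolmogorov's zero-one law, $Q_v'(E_u)\in\{0,1\}$.

Since $P(S\in E_u)=f(u)>0$, inequality (2) gives a category $\pi(u)$ with $Q'_{\pi(u)}(E_u)=1$. The $E_u$ are disjoint, so $\pi$ is a permutation. Thus $U$ and $\pi^{-1}(U')$ are almost surely the same function of the proxies.

(ii) We construct the equivalent models in three steps. The equations of the proxies will not depend on $x$, and $x$ is suppressed in the notation. Write $h_y=f(y|x,L)\ge\epsilon>0$ and $R_y(E)=P(Y=y,S\in E|x)$.

*Step 1: separating the potential proxies.* By regularity, we can split $L$ into a finite part $A$ and a remainder $B$ so that

$$\Delta_y(A,B)=h_y(A,B)-E[h_y|A]$$

satisfies $|\Delta_y|\le\epsilon/4$ for all $x$ and $y$. Give each variable in $B$ $k$ independent copies, forming $B^1,\dots,B^k$. Put $\tilde S(y)=g(y,A,B^y)$, and select $Y=y$ with probability

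$$\tilde h_y=E[h_y|A]+\Delta_y(A,B^y)-\frac1{k-1}\sum_{z\ne y}\Delta_z(A,B^z).$$

These probabilities sum to one and are at least $\epsilon/2$. Moreover, $E[\tilde h_y|A,B^y]=h_y(A,B^y)$. This is therefore a model on $H$ with the same $Q_y$ and $R_y$.

*Step 2: finding a common part.* Take $D$ for which (S) fails. Enlarge it to a nonempty finite set containing every proxy reached by $A$; the failure persists. The restriction $T(y)$ of $\tilde S(y)$ to $I\setminus D$ is then a function of $B^y$ alone.

There is a nonzero measure $\nu$ with densities $p_u,p_v\le1$ relative to the distributions of $T(u)$ and $T(v)$, respectively. Denote its mass by $|\nu|$, and define

$$\xi=p_u(T(u)),\qquad\mu(E)=E[\xi;\ \tilde S(u)\in E].$$

The marginal of $\mu$ on $I\setminus D$ is $\nu$. Let $\mu(s_D|t)$ be its conditional probability function on $D$.

For each $i\in D$, add an independent coin and an independent uniform symbol to the unmeasured variable of the singleton $\{i\}$. Let $S_i'(v)$ be that symbol if the coin shows heads, and $\tilde S_i(v)$ otherwise. All other potential proxies are unchanged. Let $N$ be the event of no heads, with probability $1-\gamma$, and let $F$ be the event of all heads, with $P(F)>0$. With $n_D$ the number of values of $S_D$, put

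$$\xi'=\frac{n_D1_F}{P(F)}\,\mu\big(S_D'(v)\,\big|\,T(v)\big)\,p_v(T(v)).$$

Then $\xi'$ is bounded, $E[\xi';S'(v)\in E]=\mu(E)$, and $E\xi=E\xi'=|\nu|$. Also, $\xi$ is independent of $\tilde S(v)$, and $\xi'$ is independent of $\tilde S(u)$.

*Step 3: moving the common part.* Define

$$h_v'=\frac{1_N}{1-\gamma}\{\tilde h_v+\delta(\xi-|\nu|)\}+\delta\xi',\qquad h_u'=\tilde h_u+\tilde h_v-h_v',$$

and keep the other selection probabilities. If $\gamma$ is fixed small enough, these are nonnegative for all sufficiently small $\delta\ge0$. The independence of the coins and the properties in Step 2 give

$$E[h_v';\ S'(v)\in E]=R_v(E)+\delta\mu(E),$$

$$E[h_v'-\tilde h_v;\ \tilde S(u)\in E]=\delta\{\mu(E)-|\nu|Q_u(E)\}+\delta|\nu|Q_u(E)=\delta\mu(E).$$

Hence $R_v'=R_v+\delta\mu$ and $R_u'=R_u-\delta\mu$. The observed distribution $\sum_yR_y$ is unchanged, while $f(v|x)$ increases by $\delta|\nu|$. The value of $\delta$ may be chosen separately for each $x$. Q.E.D.

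Under (i), any causal effect given by the back door or front door formula in the variables $(U,W)$ is identifiable, whether $U$ is the exposure or the outcome. For $H_1$, the criterion takes a simple form.

**COROLLARY 1**
In a regular trial model on $H_1$, the causal effects are identifiable if and only if

$$\sum_i\{1-b(q_{i,u},q_{i,v})\}=\infty\quad\text{for all }u\ne v.\quad\square$$

Indeed, the $Q_u$ are then product measures, and two product measures are mutually singular exactly when the product of the affinities of their factors is zero (Kakutani, 1948).

Condition (S) always fails for finite $I$. We therefore turn to the width of the bounds.

## 4 BOUNDS ON CAUSAL EFFECTS

Throughout this section there are $m<\infty$ proxies.

### 4.1 BOUNDS WITHOUT KNOWN ERROR RATES

The next result assumes nothing about the second model beyond $H$ and $k$. Its proxies are not required to be accurate or monotone.

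**THEOREM 2**
Suppose that a model on $H$ has $f(u)\ge\alpha>0$ for all $u$. Put

$$a=\sqrt{\log(k/\alpha)},\qquad d_0=\min_{u\ne v}d(Q_u,Q_v).$$

If $d_0>2a$, then every equivalent model can be relabelled so that the two distributions of $(U,W,S)$ are within total variation distance

$$\varepsilon=k(k-1)\exp\{-(d_0-a)^2\}.\quad\square$$

**PROOF OF THEOREM 2**
In the coupling of Section 2.2, choose for each $u$ a category $\pi(u)$ with $P(U=u,U'=\pi(u))\ge\alpha/k$. By (3) and Lemma 1,

$$d(Q_u,Q'_{\pi(u)})\le a. \tag{5}$$

If $\pi(u)=\pi(v)$ for some $u\ne v$, then $d(Q_u,Q_v)\le2a$, a contradiction. So $\pi$ is a permutation.

For $v\ne u$, the triangle inequality gives $d(Q_v,Q'_{\pi(u)})\ge d_0-a$. By (3) and Lemma 1 again,

$$P(U=v,\ U'=\pi(u))\le\exp\{-(d_0-a)^2\}.$$

Summing over the ordered pairs yields $P(U'\ne\pi(U))\le\varepsilon$. Q.E.D.

For example, on $H_r$ suppose that $b(q_{i,u},q_{i,v})\le\bar b<1$ for all $i$ and $u\ne v$. The packing $w_i=1/r$ gives $\varepsilon\le\exp\{-(1-\bar b)m/r+O(\sqrt m)\}$.

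**COROLLARY 2**
In Theorem 2, let $X$, $Y$ and a set $C$ consist of variables among $(U,W)$. Suppose that $C$ satisfies the back door criterion in both models, and that $f(x|c)\ge\beta>0$ for all $c$. After the relabelling, the two values of $f(y|\mathrm{set}(X=x))$ differ by at most $(1+2/\beta)\varepsilon$. □

**PROOF OF COROLLARY 2**
If $f'(x,c)=0$, read $f'(y|x,c)$ as the causal effect in stratum $c$. In all cases,

$$f(x,c)\{f(y|x,c)-f'(y|x,c)\}=\sum_z(f-f')(x,z,c)\{1_{z=y}-f'(y|x,c)\}.$$

Thus $\sum_cf(c)|f(y|x,c)-f'(y|x,c)|\le2\varepsilon/\beta$. Replacing $f(c)$ by $f'(c)$ in the back door formula adds at most $\varepsilon$. Q.E.D.

### 4.2 THE COST OF ALLOWING A CONFOUNDER FOR EACH PROXY

Suppose that the data come from an ordinary latent class model, but the analyst cannot rule out a separate confounder for each proxy. We determine the resulting width up to constants that do not depend on $m$.

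**THEOREM 3**
Consider a trial model on $H_1$ in which $f(y|x,L)=f(y|x)\ge\alpha>0$. Suppose that $q_{i,y}(s)\ge\sigma>0$ and $b(q_{i,y},q_{i,v})\le\bar b<1$ for all $i$, $s$ and $y\ne v$. Put $\omega_y=\max_{v\ne y}\omega(Q_y,Q_v)$.

(i) There is a constant $K=K(k,\alpha,\sigma,\bar b)$ such that every equivalent trial model can be relabelled to satisfy $|f'(y|x)-f(y|x)|\le K\omega_y$ for all $x$ and $y$.

(ii) For each $x$ and $y$, two equivalent trial models with the same $Q_1,\dots,Q_k$ as the true model have values of $f(y|x)$ that differ by at least $2\alpha^2\omega_y$. □

**PROOF OF THEOREM 3**
(i) Since $\omega_y\ge\sigma^m$, it suffices to treat $m$ above a threshold depending on $(k,\alpha,\sigma,\bar b)$. We have $d_0^2\ge(1-\bar b)m$, so Theorem 2 applies. Relabel so that $\pi$ is the identity, and put

$$\delta_{i,u}=\|q'_{i,u}-q_{i,u}\|_1,\qquad\Gamma_u=\sum_i\delta_{i,u}.$$

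The Cauchy–Schwarz inequality gives $\delta_{i,u}^2\le8\{1-b(q_{i,u},q'_{i,u})\}$. Thus (5), with the packing $w_i=1$, implies $\Gamma_u\le a\sqrt{8m}$. Both $Q_u$ and $Q_u'$ are product measures, so

$$Q_u'(s)\le e^{\Gamma_u/\sigma}Q_u(s)\quad\text{for all }s. \tag{6}$$

We now improve the bound on $\Gamma_u$ to a constant. Fix $u$ and put $\tau=(1-\bar b)/2$. Let $\zeta_i$ be the sign of $q'_{i,u}-q_{i,u}$, and let $P^*$ be the product measure with marginals

$$p_i^*=q_{i,u}\{1-\tau(\zeta_i-E_{q_{i,u}}\zeta_i)\}.$$

These are probability distributions with $p_i^*\le(2-\bar b)q_{i,u}$. Direct calculation gives

$$E^*\frac{Q_u'}{Q_u}=\prod_i(1-\tau\delta_{i,u})\le e^{-\tau\Gamma_u},\qquad E^*\sqrt{\frac{Q_v}{Q_u}}\le\{(2-\bar b)\bar b\}^m\quad(v\ne u).$$

By (2), $\alpha Q_u(s)\le f(s)\le\sum_vQ_v'(s)$ at every $s$. Divide by $Q_u(s)$, take square roots, and integrate with respect to $P^*$. Using Jensen's inequality for the term $v=u$ and (6) for the others, we obtain

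$$\sqrt\alpha\le e^{-\tau\Gamma_u/2}+k\,e^{a\sqrt{2m}/\sigma}\{(2-\bar b)\bar b\}^m.$$

Since $(2-\bar b)\bar b<1$, the last term is at most $\sqrt\alpha/2$ for large $m$. Therefore $\Gamma_u\le\tau^{-1}\log(4/\alpha)$.

Now (6) gives $Q_u'\le K_0Q_u$ for all $u$, with $K_0=(4/\alpha)^{1/(\tau\sigma)}$. By (3), both $P(Y=y,Y'\ne y|x)$ and $P(Y\ne y,Y'=y|x)$ are at most $(k-1)K_0\omega_y$. This proves (i).

(ii) Let $v$ attain the maximum in $\omega_y$, and put $p=f(y|x)+f(v|x)\ge2\alpha$. In arm $x$, with probability $p$, choose between $y$ and $v$ by either construction of Lemma 2, with $\theta=f(y|x)/p$ and $\epsilon=\alpha\omega_y$. Generate the other categories and the other arms without confounding. The observed distribution is unchanged, and the two causal effects differ by $p\epsilon$. Q.E.D.

The quantity $\omega(Q_y,Q_v)/2$ is the Bayes error for two equally likely categories when all parameters are known. For identically distributed proxies, the theorem of Chernoff (1952) therefore gives the exact exponent of the width, which is $\exp\{-mC_y+o(m)\}$ with

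$$C_y=\min_{v\ne y}\ \max_{0\le t\le1}\Big\{-\log\sum_sq_y(s)^tq_v(s)^{1-t}\Big\}.$$

### 4.3 THE WORST-CASE WIDTH FOR AN ARBITRARY STRUCTURE

Now let $X\in\{x_0,x_1\}$, and let $Y$ and the $S_i$ take values in $\{0,1\}$. For $0<\eta<1/2$, consider the trial models on $H$ that satisfy

$$P(S_i(y)\ne y)\le\eta\quad\text{for all }i\text{ and }y.$$

Let $\mathrm{wid}(H,\eta)$ be the supremum of $|f(1|x_1)-f'(1|x_1)|$ over equivalent pairs of such models. This is the largest width that the tightest bounds can have. Define $\mathrm{wid}_{\rm mon}(H,\eta)$ in the same way under the monotonic assumption of Kuroki and Cai (2008), namely $Y_{x_0}\le Y_{x_1}$ and $S_i(0)\le S_i(1)$.

Write $\rho=\rho(H)$, $\kappa=4\eta(1-\eta)$ and $z=\Phi^{-1}(1-\eta)$, where $\Phi$ is the standard normal distribution function. For an optimal packing $w$, define

$$G=\Big(\frac{1-\eta}{\eta}\Big)^{\sum_iw_i(S_i-1/2)},\qquad\hat Y=\frac{G^2}{1+G^2}.$$

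**THEOREM 4**
(i) Every model in this class satisfies

$$E[\hat Y|x]-\tfrac12\kappa^{\rho/2}\le f(1|\mathrm{set}(X=x))\le E[\hat Y|x]+\tfrac12\kappa^{\rho/2}. \tag{7}$$

(ii) For every $H$ and $\eta$,

$$\tfrac14\kappa^{2\rho}\le\Phi(-z\sqrt\rho)\le\mathrm{wid}_{\rm mon}(H,\eta)\le\mathrm{wid}(H,\eta)\le\kappa^{\rho/2}.$$

(iii) If $\rho$ is an even integer and $I$ can be partitioned into $\rho$ members of $H$, then $\mathrm{wid}(H,\eta)\ge\kappa^{\rho/2}/\sqrt{2\rho}$. □

**PROOF OF THEOREM 4**
(i) By (4),

$$E_{Q_0}G\le\Big\{\eta\sqrt{\tfrac{1-\eta}{\eta}}+(1-\eta)\sqrt{\tfrac{\eta}{1-\eta}}\Big\}^\rho=\kappa^{\rho/2}.$$

Since $\hat Y\le G/2$, inequality (2) gives $E[\hat Y-Y|x]\le E[\hat Y;Y=0|x]\le\kappa^{\rho/2}/2$. The other side follows in the same way from $1-\hat Y\le1/(2G)$.

(ii) The upper bound follows from (i). For the lower bound, let $c$ be an optimal cover and put $v=(z\sqrt{c_j})_j$, so that $\|v\|=z\sqrt\rho$. Let $L$ be standard normal with density $\phi$, and define

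$$\psi_i(l)=1\Big\{\sum_{j:i\in e_j}\sqrt{c_j}\,l_j>0\Big\}.$$

For $n=1,2$, let model $n$ have potential proxies $S_i(y)=\psi_i(L-v+2nyv)$. These are monotone in $y$. With $n_i=\sum_{j:i\in e_j}c_j\ge1$, their error probabilities are at most $\Phi(-z\sqrt{n_i})\le\eta$.

Put $r(l)=\frac12\min\{\phi(l),\phi(l+2v)\}$, whose integral is $\Phi(-\|v\|)$. In both models set $Y_{x_0}=0$, and let

$$P(Y_{x_1}=1|L=l)=\begin{cases}\{r(l)+r(l-2v)\}/\phi(l)&\text{in model 1},\\ r(l)/\phi(l)&\text{in model 2}.\end{cases}$$

These are probabilities, because both $r(l)$ and $r(l-2v)$ are at most $\phi(l)/2$.

In arm $x_1$, the vector $L+2nYv$ has density $\phi(l)-r(l)+r(l-4v)$ in both models. In arm $x_0$ it has density $\phi$. The proxies are the same function of this vector in the two models, so the models are equivalent. Their causal effects differ by $\Phi(-z\sqrt\rho)$.

Finally, the square $[-t,t]^2$ lies between the discs of radii $t$ and $t\sqrt2$. Comparing their normal probabilities gives

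$$e^{-t^2}\le4\Phi(t)\Phi(-t)\le e^{-t^2/2}.$$

Hence $\kappa\le e^{-z^2/2}$, and $\Phi(-z\sqrt\rho)\ge e^{-z^2\rho}/4\ge\kappa^{2\rho}/4$.

(iii) Let the potential proxies within each block of the partition coincide, and let the blocks err independently with probability $\eta$. The distributions $Q_0$ and $Q_1$ agree on the patterns in which exactly half of the blocks equal one. Thus

$$\omega(Q_0,Q_1)\ge\binom{\rho}{\rho/2}2^{-\rho}\kappa^{\rho/2}\ge\frac{\kappa^{\rho/2}}{\sqrt{2\rho}}.$$

The last quantity is at most $1/2$, so Lemma 2 applies with $\theta=1/2$. Q.E.D.

Along any sequence of structures and error rates, the worst-case width therefore tends to zero **if and only if** $\rho\log(1/\kappa)\to\infty$. Monotonicity does not change this criterion. When one unmeasured variable may reach all proxies, $\rho=1$ and the worst-case width is at least $\eta$ for every $m$. For $H_r$ with $m$ a multiple of $2r$, the bounds (7) are optimal in the worst case up to a factor $\sqrt{2m/r}$.

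## 5 EXAMPLE

Kuroki and Cai (2008) studied the effect of education $X$ on unobserved political involvement $Y$ with two proxies. Consider a hypothetical version with 36 dichotomous items, which cross six topics with six question formats. Suppose that $X$ is unconfounded and that $\eta=0.1$, so that $\kappa=0.36$. Table 1 shows the results of Theorem 4. In every row, each unmeasured variable may also affect $Y$ arbitrarily.

Table 1. Worst-Case Width of the Tightest Bounds

| One unmeasured variable for | $\rho$ | At least | At most |
|---|---|---|---|
| all items together | 1 | $0.1$ | $0.6$ |
| each topic and each format | 6 | $0.013$ | $0.047$ |
| each pair of items | 18 | $1.6\times10^{-5}$ | $1.1\times10^{-4}$ |
| each item | 36 | $1.2\times10^{-9}$ | $1.1\times10^{-8}$ |

In the second row, the optimal weights can be taken as $w_i=1/6$. If $E[\hat Y|x_1]=0.8$ and $E[\hat Y|x_0]=0.3$, then (7) places the causal risk difference in $[0.453,0.547]$.

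The first and third rows give the same picture when drawn with bi-directed arrows, since every pair among $Y,S_1,\dots,S_{36}$ is joined. Yet their worst-case widths differ by a factor of more than 900. Bi-directed arrows alone therefore do not determine the tightest bounds.

## 6 DISCUSSION

This paper showed that confounding between an unobserved variable and all of its proxies does not prevent the evaluation of causal effects, provided that the confounders are independent and each has limited reach. Theorem 1 characterizes identifiability, Theorem 3 gives the order of the width for latent class data, and Theorem 4 gives the order of the worst-case exponent for every structure.

A finite-valued covariate $Z$ that affects all proxies can be handled by stratification. Inequality (2) then holds with $(u,z)$ in place of $u$, and the proofs of Theorem 1(i) and Theorem 2 apply in each stratum, with one permutation per stratum.

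The results have three limits. The necessity part of Theorem 1 uses regularity. The constant in the exponent of Theorem 4 is determined exactly only under condition (iii). Finally, we have obtained the widths of the tightest bounds in these senses, but not closed-form endpoints for a given observed distribution.
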